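\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lab}{\mathcal{L}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\NR}{\mathsf{NR}}
\newcommand{\Int}{\mathsf{Int}}
\newcommand{\Tu}{\T_u}
\newcommand{\Tg}{\T_g}
\newcommand{\Tdef}{\T_{\mathrm{def}}}
\newcommand{\Tinc}{\T_{\mathrm{inc}}}
\newcommand{\Tprim}{\T_{\mathrm{prim}}}

\title{Reasoning with Stratified Axioms:\\
Correct Absorption by Forward Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Description Logic reasoners save much of their search by using a definition
only at those nodes whose label contains the defined concept or its negation.
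Horrocks and Tobies proved that this optimisation, known as lazy unfolding, is
correct for stratified terminologies, in which definitions may be cyclic as
long as the recursion is monotone. We give a simpler proof of their theorem,
for the same class of logics and for witnesses of any cardinality. The atomic
concepts are read off the node labels, and the definitions are then applied
from right to left, one stratum at a time and transfinitely if necessary. Four
short checks show that the result is the required model. The same argument
covers general axioms, and inclusions whose left-hand side is an atomic
concept without a definition. It therefore also yields the correctness of the
absorption procedure of FaCT, for which a separate proof for acyclic
terminologies and an extension lemma were previously used.
\end{abstract}

\section{MOTIVATION}

A Description Logic (DL) terminology is a set of axioms that must hold of every
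element of the domain. A tableau algorithm can enforce such axioms by adding a
disjunction for each of them to every node, but the resulting search is usually
prohibitive. Two optimisations reduce it. \emph{Lazy unfolding}~\cite{BFH94}
uses a definition $A \doteq D$ only where $A$ or $\neg A$ has appeared in a
label, and \emph{absorption}~\cite{Hor98} rewrites other axioms so that they
can be treated in a similar way.

The price of this laziness is that the structure built by the algorithm says
nothing about $A$ at the remaining nodes. A correctness proof has to fill these
gaps so that the axioms hold everywhere. This cannot always be done: the axiom
$A \doteq \neg A$ has no model, yet it may never be unfolded.

Horrocks and Tobies~\cite{HT00} formulated the problem independently of any
particular logic or algorithm. Their main result (Theorem~5.2 there) is that
the gaps can always be filled if the terminology is \emph{stratified}. Later
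work has widened the range of axioms that can be absorbed (see, e.g.,
\cite{HW06,ZH06,SGL14}), but the simplest earlier proof of the full theorem
that we know is the original one. It starts from an arbitrary interpretation
compatible with the labels. For each stratum it sets up an operator on a
product lattice, with two correction terms that force agreement with the
positive and the negative labels, and applies Tarski's theorem~\cite{Tar55}.
Two inductions then show that compatibility is preserved and that the axioms
hold, the correction terms having no effect at the fixed point. Acyclic
terminologies are given a proof of their own (Theorem~3.4 there). Inclusions
and general axioms are added by an extension lemma (Lemma~3.5 there), in which
the labels are modified.

In this paper we replace these three arguments, as far as they are needed for
stratified terminologies and for FaCT, by a single one. We start from the
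\emph{least} interpretation compatible with the labels and only ever add
elements to it. The positive labels are then respected automatically. The
negative labels need no protection either, because a definition can never
produce an element that they forbid. Thus the correction terms disappear, and
with them the operator and the appeal to lattice theory. Inclusions require no
further work, since their left-hand sides are never enlarged.

The construction itself is a classical one. Forward chaining by strata, and
the argument that it produces a supported model, are due to Apt, Blair and
Walker~\cite{ABW88} in logic programming. Transfinite iteration is a standard
way of reaching fixed points~\cite{CC79}. The invariance used in step~(a) of our
proof corresponds to the notion of a \emph{trap space}, studied for logic
programs by Trinh et al.~\cite{TBSF25,TSFB26}. Our contribution is the
observation that plain forward chaining, started from the labels, already
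proves the absorption theorem. No result from these works or from~\cite{HT00}
is assumed.

\section{PRELIMINARIES}

We begin by recalling the framework of~\cite{HT00}. Its few assumptions are met
by $\mathcal{ALC}$ and many of its extensions, as well as by various modal and
temporal logics.

\begin{definition}[Description Logic]
A DL $\sL$ is a set of concepts, built over infinite sets $\NC$ of atomic
concepts and $\NR$ of atomic roles, that is closed under boolean operations and
sub-concepts. An \emph{interpretation} $\I$ has a non-empty domain $\Delta^\I$,
and assigns a subset of it to each atomic concept and a binary relation on it
to each atomic role. The logic comes with an isomorphism-closed class
$\Int(\sL)$ of interpretations, membership of which is unaffected by
reinterpreting atomic concepts. Each $\I \in \Int(\sL)$ assigns a set
$C^\I \subseteq \Delta^\I$ to every $C \in \sL$, in such a way that
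\begin{itemize}
\item[(I1)] the boolean operators have their usual set-theoretic meaning, and
\item[(I2)] over a given domain, $C^\I$ is determined by the interpretation of
  the atomic concepts and roles occurring in $C$.
\end{itemize}
\end{definition}

From now on $\sL$ is fixed and interpretations are taken from $\Int(\sL)$. The
symbols $\top$, $\rightarrow$ and $\leftrightarrow$ are the usual boolean
abbreviations.

\begin{definition}[TBox]
A \emph{TBox} $\T$ is a finite set of axioms $C \sqsubseteq D$ and
$C \doteq D$. They hold in $\I$ if $C^\I \subseteq D^\I$ and $C^\I = D^\I$,
respectively, and $\I$ is a \emph{model} of $\T$ if all axioms of $\T$ hold in
it. We write $\T \equiv \T'$ if $\T$ and $\T'$ have the same models. An atomic
concept is \emph{defined} in $\T$ if it is the left-hand side of an axiom
of~$\T$.
\end{definition}

The output of a successful run of a tableau algorithm is abstracted as follows.

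\begin{definition}[Witness]
Let $\W$ consist of a non-empty set $\Delta^\W$, a binary relation on
$\Delta^\W$ for each atomic role, and a label $\Lab(x) \subseteq \sL$ for each
$x \in \Delta^\W$. An interpretation $\I$ \emph{stems} from $\W$ if it has the
domain and roles of $\W$ and, for all $x \in \Delta^\W$ and $A \in \NC$,
\[
A \in \Lab(x) \Rightarrow x \in A^\I
\qquad\text{and}\qquad
\neg A \in \Lab(x) \Rightarrow x \notin A^\I .
\]
We call $\W$ a \emph{witness} for a concept $C$ if
\begin{itemize}
\item[(W1)] $C$ belongs to some label,
\item[(W2)] some interpretation stems from $\W$, and
\item[(W3)] whenever $\I$ stems from $\W$ and $D \in \Lab(x)$, we have
  $x \in D^\I$.
\end{itemize}
A witness is \emph{admissible} w.r.t.\ $\T$ if some model of $\T$ stems from it.
\end{definition}

\section{ABSORPTIONS}

An absorption divides a TBox into a part that is used lazily and a part that is
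imposed on every node.

\begin{definition}[Absorption]
An \emph{absorption} of $\T$ is a pair of TBoxes $(\Tu,\Tg)$ such that
$\T \equiv \Tu \cup \Tg$ and each axiom of $\Tu$ is an inclusion with left-hand
side $A$ or $\neg A$ for some $A \in \NC$. A witness is \emph{unfolded} if, for
every $x \in \Delta^\W$,
\begin{itemize}
\item $C \sqsubseteq D \in \Tu$ and $C \in \Lab(x)$ imply $D \in \Lab(x)$, and
\item $\Lab(x)$ contains $C \rightarrow D$ for each $C \sqsubseteq D \in \Tg$,
  and $C \leftrightarrow D$ for each $C \doteq D \in \Tg$.
\end{itemize}
The absorption is \emph{correct} if every unfolded witness is admissible
w.r.t.\ $\T$.
\end{definition}

Correctness is what a reasoner needs, for it implies that $C$ has an instance
in some model of $\T$ exactly when $C$ has an unfolded witness. In one direction
this follows from (W1) and (W3). For the other, take such a model and label each
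element with all the concepts it satisfies. This gives an unfolded witness,
since the model is the only interpretation stemming from it.

\begin{definition}[Stratified TBox]
A concept $D$ is \emph{monotone} in $A \in \NC$ if, in every interpretation,
enlarging the extension of $A$ and changing nothing else removes no element
from the extension of $D$. A TBox is \emph{stratified} if its axioms have the
form $A \doteq D$, with pairwise distinct left-hand sides $A \in \NC$, and can be
partitioned into strata $\T_1,\dots,\T_k$ such that, for each $i$,
\begin{itemize}
\item[(S1)] no atomic concept defined in a later stratum occurs in $\T_i$, and
\item[(S2)] every right-hand side in $\T_i$ is monotone in each atomic concept
  defined in $\T_i$.
\end{itemize}
\end{definition}

We can now state the theorem. The case $\Tinc = \Tg = \emptyset$ is
Theorem~5.2 of~\cite{HT00}.

\begin{theorem}\label{thm:main}
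Let $\T = \Tdef \cup \Tinc \cup \Tg$, where $\Tdef$ is stratified, $\Tinc$
consists of axioms $A \sqsubseteq D$ with $A \in \NC$ not defined in $\Tdef$,
and $\Tg$ is any TBox. Put
\[
\Tu = \{ A \sqsubseteq D,\ \neg A \sqsubseteq \neg D \mid
A \doteq D \in \Tdef \} \cup \Tinc .
\]
Then $(\Tu,\Tg)$ is a correct absorption of $\T$.
\end{theorem}

\begin{proof}
By (I1), $\T \equiv \Tu \cup \Tg$. Let $\W$ be an unfolded witness, and let
$\T_1,\dots,\T_k$ be the strata of $\Tdef$. Take the domain and roles of $\W$
and interpret each $A \in \NC$ as $\{x \mid A \in \Lab(x)\}$. By (W2), this
interpretation belongs to $\Int(\sL)$ and stems from $\W$. Now, for
$i = 1,\dots,k$ in turn, apply the following rule to the current interpretation
$\J$ for as long as possible:
\begin{quote}
take the first $A \doteq D \in \T_i$ with $D^\J \not\subseteq A^\J$, and add the
elements of $D^\J$ to the extension of $A$.
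\end{quote}
Here ``first'' refers to any fixed order of the axioms. If finitely many steps
do not suffice, continue through the ordinals, taking unions at limit stages.
Each step uses up a new pair $(x,A)$ from the set $\Delta^\W \times \NC$, so
each of the $k$ phases ends. Only atomic concepts change, so every stage is in
$\Int(\sL)$. We check that the final stage $\I$ is a model of $\T$ stemming
from~$\W$.

\medskip\noindent
(a) \emph{Every stage stems from $\W$.}
As nothing is removed, this could first fail only at a step that adds some
$x \in D^\J$ to $A$ although $\neg A \in \Lab(x)$. But then
$\neg D \in \Lab(x)$, and $\J$ still stems from $\W$, so $x \notin D^\J$
by~(W3).

\medskip\noindent
(b) \emph{If $A \doteq D \in \T_i$, then $D^\I \subseteq A^\I$.}
The inclusion holds when phase $i$ ends. By (S1) and (I2), later phases change
neither side.

\medskip\noindent
(c) \emph{If $A \doteq D \in \T_i$ or $A \sqsubseteq D \in \Tinc$, then
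$A^\I \subseteq D^\I$.}
Let $x \in A^\I$. If $A \in \Lab(x)$, then $D \in \Lab(x)$, and $x \in D^\I$ by
(a) and (W3). Otherwise $x$ was added by the rule, so the axiom is
$A \doteq D \in \T_i$ and $x \in D^\J$ for a stage $\J$ of phase $i$. By (S1),
the only atomic concepts in $D$ that have changed since then are defined in
$\T_i$, and these have grown. Applying (S2) to them one at a time, and using
(I2), gives $x \in D^\I$.

\medskip\noindent
(d) \emph{The axioms of $\Tg$ hold in $\I$.}
The corresponding concepts $C \rightarrow D$ and $C \leftrightarrow D$ are in
every label, so by (a) and (W3) every element satisfies them.
\end{proof}

For a finite witness the construction is an ordinary loop with at most
$|\Delta^\W| \cdot |\Tdef|$ steps. The proof also separates the roles of the
hypotheses. Unfolding of $\neg A$ is used only in (a), while unfolding of $A$
and monotonicity are used only in~(c).

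\section{APPLICATION TO FaCT}

The remaining correctness theorems of~\cite{HT00} now follow directly. A TBox is
\emph{primitive} if it can be listed as $A_1 \doteq D_1,\dots,A_k \doteq D_k$,
with distinct $A_i \in \NC$, so that $A_j$ occurs in $D_i$ only if $j < i$. This
is the usual acyclicity condition. Placing each axiom in a stratum of its own
gives (S1), and (S2) holds by (I2) because $A_i$ does not occur in $D_i$. Hence
primitive TBoxes are stratified, and Theorem~3.4 of~\cite{HT00} is a special
case of Theorem~\ref{thm:main}.

The FaCT procedure, as described in~\cite{HT00}, makes two passes. The first
distributes the axioms of the input $\T$, one by one, over three initially empty
TBoxes. An axiom $A \sqsubseteq D$ with $A \in \NC$ goes to $\Tinc$ if $A$ is not
defined in $\Tprim$. An axiom $A \doteq D$ with $A \in \NC$ goes to $\Tprim$ if
$A$ is defined in neither $\Tprim$ nor $\Tinc$, and $\Tprim$ stays primitive.
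All other axioms go to $\Tg$, each equation being split into two inclusions.

The second pass reads each $C \sqsubseteq D \in \Tg$ as the clause
$\mathbf{G} = \{\neg C, D\}$ and treats it as follows.
\begin{enumerate}
\item If $\mathbf{G}$ contains $\neg A$, with $A \in \NC$ not defined in
  $\Tprim$, move it to $\Tinc$ in the form
  $A \sqsubseteq \bigsqcup (\mathbf{G} \setminus \{\neg A\})$ and stop.
\item If $\mathbf{G}$ contains a negated conjunction, turn this into a
  disjunction by De Morgan's law. Then, if $\mathbf{G}$ contains a disjunction,
  replace it by its disjuncts and go to step~1.
\item If $\mathbf{G}$ contains $A$ or $\neg A$ with $A \doteq E \in \Tprim$,
  substitute $E$ for this $A$ and go to step~1. Otherwise stop, leaving
  $\mathbf{G}$ in $\Tg$.
\end{enumerate}
The output is $(\Tu,\Tg)$, where $\Tu$ is formed as in Theorem~\ref{thm:main}
with $\Tdef = \Tprim$.

\begin{theorem}[{\cite[Theorem~4.1]{HT00}}]
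On every TBox $\T$, this procedure terminates with a correct absorption of $\T$.
\end{theorem}

\begin{proof}
For termination, assign weights to concepts. Let $w(\neg C) = w(C)$, let a
conjunction or disjunction weigh one more than its arguments together, let
$w(A) = 1 + w(E)$ for $A \doteq E \in \Tprim$, and give all other concepts
weight~$1$. This is well defined since $\Tprim$ is acyclic. The total weight of
$\mathbf{G}$ drops with each return to step~1.

The tests made by the procedure keep $\Tprim$ primitive, and ensure that no
atomic concept is defined in both $\Tprim$ and $\Tinc$. After the first pass we
have $\T \equiv \Tprim \cup \Tinc \cup \Tg$. Steps 1 and 2 preserve this by
(I1), and step~3 preserves it because $A \doteq E$ remains in $\Tprim$. Hence
Theorem~\ref{thm:main} applies.
\end{proof}

\section{LIMITS OF SIMPLIFICATION}

The only infinitary ingredient of our proof is the continuation of the rule
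through the ordinals. Some ingredient of this strength must appear in any proof,
because the theorem for the single $\mathcal{ALC}$ axiom
\[
A \doteq \exists R.\forall S.A
\]
already implies that every monotone map $f \colon 2^U \to 2^U$ has a fixed
point. This can be seen from the familiar simulation of monotone modalities by
normal ones (cf.~\cite{KW99}). Take the disjoint union of $U$ and $2^U$ as the
domain, label every element with $\{\top\}$, and for $Y \subseteq U$ put
$(u,Y) \in R$ iff $u \in f(Y)$, and $(Y,u) \in S$ iff $u \in Y$. This is an
unfolded witness for $\top$. If a model $\I$ of the axiom stems from it, then
$A^\I \subseteq U$ and
\[
A^\I = \bigcup_{Y \subseteq A^\I} f(Y) = f(A^\I).
\]

Apart from this iteration, what is specific to lazy unfolding is small: by
(W3), forward chaining never contradicts a label, and it never has to justify
one. It would be interesting to know how far the same argument carries over to
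more elaborate techniques such as binary absorption~\cite{HW06}, where an axiom
is triggered by several concepts together.

\end{document}
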